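# A counting proof for the approximation by series of sigmoidal functions

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we give a short, self-contained proof of the theorem of Costarelli and Spigler on series of sigmoidal functions, and we correct its error estimate. Let $\phi\ge 0$ be a measurable function whose integer translates sum to one. One identity and a count of the integers in an interval show that the series generated by $\phi$ converge uniformly, as the weight $w\to+\infty$, for every absolutely continuous function on a compact interval. The same count shows that the error is $\mathcal O(w^{-1})$ for all $C^1$-functions if and only if $\phi$ has a finite first absolute moment. The original hypotheses imply this condition when the decay exponent of $\phi$ is $\alpha>2$. For $\alpha=2$, the published estimate is false in general, and the best order valid for the whole class is $w^{-1}\log w$. Applications to neural networks and to real-valued scaling functions are included.

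**Keywords** Sigmoidal functions · Neural networks approximation · Order of approximation · Partition of unity · Scaling functions

**Mathematics Subject Classification** 41A25 · 41A30 · 42C40

## 1 Introduction

In this paper, we study by elementary means the operators

$$(S_wf)(x):=\sum_{k\in\mathbb Z}\left[\int_a^b\phi(wy-k)f'(y)\,dy\right]\sigma_\phi(wx-k)+f(a),\qquad x\in[a,b],\tag{I}$$

introduced by Costarelli and Spigler in [5]. Here $w>0$, the function $f$ is absolutely continuous, the integer translates of $\phi\ge0$ sum to one, and $\sigma_\phi(x):=\int_{-\infty}^x\phi(t)\,dt$. The main theorem of that paper, [5, Theorem 2.6], assumes also that $\phi$ is continuous and that $\phi(t)\le C(1+|t|)^{-\alpha}$ for some $\alpha\ge2$. It makes two assertions: $S_wf\to f$ uniformly, and the error is at most $\widetilde Cw^{-1}$ when $f$ is of class $C^1$.

We prove the first assertion without the continuity or the decay of $\phi$. We prove the second for all Lipschitz functions, with an explicit constant, provided that $\int_{\mathbb R}|t|\phi(t)\,dt<\infty$. This covers every $\alpha>2$. *For $\alpha=2$, the second assertion is false as printed.* It fails for linear $f$ whenever that moment is infinite, and in particular for the Fejér kernel, which is one of the examples in [5]. Thus the estimate is established here for exactly those $\phi$ for which it is true. For the remaining functions $\phi$ admitted in [5], it holds with an additional logarithmic factor.

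The method is to write the error as an average of differences of two Riemann sums for $f'$. The two sums have the same nodes and differ only in where they stop, so it suffices to count the terms which do not cancel. Only Fubini's theorem and dominated convergence are needed.

Truncating (I) leads to neural networks (NNs), that is, to sums

$$\sum_{k=1}^N\alpha_k\,\sigma(w_kx-\theta_k),\qquad \alpha_k,\ w_k,\ \theta_k\in\mathbb R,\tag{II}$$

with $\sigma$ sigmoidal. For continuous $\sigma$, their density is due to Cybenko [6]. Rates for continuous functions of bounded variation were given by Gao and Xu [7].

The only earlier treatment of (I) known to us is that in [5]. It introduces a bivariate kernel, estimates its decay, and applies to $f'$ an $L^1$ approximation lemma quoted from Meyer [8]. A proof of the required $L^1$ convergence, in the setting of Durrmeyer sampling series, is given by Costarelli, Piconi and Vinti [4, Theorem 4.3 and Corollary 6.2]. A similar passage to derivatives is used in [1] to obtain convergence in variation. Our proof needs none of these steps. Moreover, that route cannot give the order $w^{-1}$ for all $C^1$-functions, see Remark 2.7.

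Some ingredients below are familiar. Estimates by absolute moments are standard for sampling series, see, e.g., [4, Theorem 5.1]. Our count is a discrete form of the identity $\int_{\mathbb R}|\mathbf 1_{\{t\le u\}}-\mathbf 1_{\{s\le u\}}|\,du=|s-t|$, commonly used to compare distribution functions. The logarithmic loss of Fejér means on Lipschitz functions is classical [2], and sampling series whose kernels decay like $t^{-2}$ were studied by Cantarini and Costarelli [3].

The main theorem and its sharpness are proved in Sect. 2. In Sects. 3 and 4, we deduce the corresponding results for NNs and for scaling functions.

## 2 Uniform approximation by series of sigmoidal functions

Throughout, $a<b$ and $\ell:=b-a$. We write $AC[a,b]$ for the real absolutely continuous functions on $[a,b]$, and $\|\cdot\|_\infty$ for the essential sup norm on $[a,b]$. Derivatives are extended by zero outside $[a,b]$. As in [5], $\widehat C^1[a,b]$ consists of the functions of class $C^1$ on a neighborhood of $[a,b]$; these belong to $AC[a,b]$ and have $\|f'\|_\infty<\infty$. The symbol $\mathbf 1_{\{P\}}$ equals $1$ if $P$ holds and $0$ otherwise.

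**Definition 2.1** We denote by $\mathcal P$ the class of measurable functions $\phi:\mathbb R\to[0,\infty)$ such that

$$\sum_{k\in\mathbb Z}\phi(u-k)=1\qquad\text{for every }u\in\mathbb R.\tag{1}$$

The class $\Phi$ of [5] consists of the continuous $\phi\in\mathcal P$ which satisfy, for some $C>0$ and $\alpha\ge2$,

$$\phi(t)\le C(1+|t|)^{-\alpha},\qquad t\in\mathbb R.\tag{2}$$

**Remark 2.2** Integrating (1) over $[0,1]$ gives $\int_{\mathbb R}\phi=1$. Hence $0\le\sigma_\phi\le1$, and $\sigma_\phi$ is sigmoidal: its limits at $-\infty$ and $+\infty$ are $0$ and $1$.

For $\phi\in\mathcal P$ and $L>0$, set

$$m_1:=\int_{\mathbb R}|t|\,\phi(t)\,dt\in[0,\infty],\qquad \mu(L):=\iint_{\mathbb R^2}\phi(s)\phi(t)\min\{|s-t|,L\}\,ds\,dt.$$

Since $|s-t|\le|s|+|t|$, we have $\mu(L)\le2m_1$. Our main result is the following.

**Theorem 2.3** *Let $\phi\in\mathcal P$ and $f\in AC[a,b]$. Then*

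$$\lim_{w\to+\infty}\|S_wf-f\|_\infty=0.$$

*If $\|f'\|_\infty<\infty$, in particular if $f\in\widehat C^1[a,b]$, then for every $w>0$*

$$\|S_wf-f\|_\infty\le\frac{1+\mu(w\ell)}{w}\,\|f'\|_\infty.\tag{3}$$

*When $m_1<\infty$, the right-hand side is at most $(1+2m_1)\|f'\|_\infty\,w^{-1}$.*

*Proof* For $g\in L^1(\mathbb R)$ vanishing outside $[a,b]$, put

$$(R_wg)(x):=\sum_{k\in\mathbb Z}\int_{\mathbb R}\phi(wy-k)\,g(y)\left[\sigma_\phi(wx-k)-\mathbf 1_{\{y\le x\}}\right]dy.\tag{4}$$

The bracket lies in $[-1,1]$. Hence, by (1) and $f(x)=f(a)+\int_a^xf'$, the expression converges absolutely, and

$$\|R_wg\|_\infty\le\|g\|_1,\qquad S_wf-f=R_wf'.\tag{5}$$

In (4), substitute $s=wy-k$, and use $\sigma_\phi(wx-k)=\int_{\mathbb R}\phi(t)\mathbf 1_{\{k+t\le wx\}}\,dt$ and $\int_{\mathbb R}\phi=1$. This gives

$$(R_wg)(x)=\frac1w\iint_{\mathbb R^2}\phi(s)\phi(t)\sum_{k\in\mathbb Z}g\Big(\frac{k+s}{w}\Big)\left[\mathbf 1_{\{k+t\le wx\}}-\mathbf 1_{\{k+s\le wx\}}\right]ds\,dt.\tag{6}$$

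Fubini's theorem applies, since replacing $g$ by $|g|$ and the bracket by $1$ turns the right-hand side into $\|g\|_1$.

The $k$-th term in (6) vanishes unless $k$ lies both between $wx-s$ and $wx-t$, and in $[wa-s,wb-s]$. There are at most $1+\min\{|s-t|,w\ell\}$ such integers. Therefore,

$$|g|\le M\quad\Longrightarrow\quad\|R_wg\|_\infty\le M\,\frac{1+\mu(w\ell)}{w},\tag{7}$$

which proves (3).

For arbitrary $f\in AC[a,b]$, apply (7) to $f'\mathbf 1_{\{|f'|\le M\}}$ and (5) to the rest of $f'$:

$$\|S_wf-f\|_\infty\le M\,\frac{1+\mu(w\ell)}{w}+\int_{\{|f'|>M\}}|f'(y)|\,dy.$$

By dominated convergence, $\mu(w\ell)/w=\iint\phi(s)\phi(t)\min\{|s-t|/w,\ell\}\,ds\,dt\to0$. Letting first $w\to+\infty$ and then $M\to+\infty$ finishes the proof. □

The rest of this section compares Theorem 2.3 with the statement in [5]. We begin with the class $\Phi$.

**Corollary 2.4** *Let $\phi\in\Phi$, with $C$ and $\alpha$ as in (2), and let $f\in AC[a,b]$ have $\|f'\|_\infty<\infty$. For every $w>0$,*

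$$\|S_wf-f\|_\infty\le\frac{\|f'\|_\infty}{w}\cdot\begin{cases}1+\dfrac{4C}{(\alpha-1)(\alpha-2)},&\alpha>2,\\[3mm]1+4C\log(1+w\ell),&\alpha=2.\end{cases}$$

*Proof* Since $\min\{|s-t|,L\}\le\min\{|s|,L\}+\min\{|t|,L\}$, we have

$$\mu(L)\le2\int_{\mathbb R}\min\{|t|,L\}\,\phi(t)\,dt=2\int_0^L\!\!\int_{|t|>r}\phi(t)\,dt\,dr\le\frac{4C}{\alpha-1}\int_0^L(1+r)^{1-\alpha}\,dr.$$

Insert this in (3). □

Counting from below in (6) shows that the moment condition cannot be removed.

**Theorem 2.5** *Let $\phi\in\mathcal P$ and $f_0(x):=x-a$. For every $w>0$,*

$$\|S_wf_0-f_0\|_\infty\ge\frac{\mu(w\ell)-2}{2w}.\tag{8}$$

*Consequently, $\|S_wf-f\|_\infty=\mathcal O(w^{-1})$ as $w\to+\infty$ for every $f\in\widehat C^1[a,b]$ if and only if $m_1<\infty$.*

*Proof* In (6), take $x=a$ and let $g$ be the indicator function of $(a,b]$, which equals $f_0'$ almost everywhere. The sum then counts the integers $k$ with

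$$wa-s<k\le\min\{wa-t,\ wb-s\}.$$

Their number is at least $\min\{(s-t)_+,w\ell\}-1$, where $u_+:=\max\{u,0\}$. By symmetry in $s$ and $t$, the integral of this quantity against $\phi(s)\phi(t)$ is $\frac12\mu(w\ell)-1$. This proves (8).

If $m_1=\infty$, then $\int_{\mathbb R}|s-t|\phi(t)\,dt=\infty$ for every $s$. Monotone convergence gives $\mu(L)\to\infty$ as $L\to\infty$, and so $w\|S_wf_0-f_0\|_\infty\to\infty$. If $m_1<\infty$, Theorem 2.3 applies. □

**Example 2.6** Consider the Fejér kernel, normalized as in [5, Sect. 3]:

$$F(t):=\frac{1-\cos t}{\pi t^2},\qquad F(0):=\frac1{2\pi}.$$

It is continuous and satisfies (2) with $\alpha=2$. Its Fourier transform is $\widehat F(v)=\int_{\mathbb R}F(t)e^{-ivt}\,dt=(1-|v|)_+$, see [2]. The continuous periodic function $\sum_kF(u-k)$ has Fourier coefficients $\widehat F(2\pi n)$, $n\in\mathbb Z$, so it equals $1$. Thus $F\in\Phi$.

An integration by parts gives $\int_{|t|>r}F(t)\,dt=2/(\pi r)+\mathcal O(r^{-2})$ as $r\to\infty$. Hence

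$$\int_{\mathbb R}\min\{|t|,L\}\,F(t)\,dt=\frac2\pi\log L+\mathcal O(1),\qquad L\to\infty.$$

For $|s|\le1$, we have $\min\{|s-t|,L\}\ge\min\{|t|,L\}-1$. Restricting the integral defining $\mu$ to these $s$, we obtain $\mu(L)\ge c\log L$ for some $c>0$ and all large $L$. By (8) and Corollary 2.4, there are $c_1,c_2>0$ such that, for $\phi=F$ and all large $w$,

$$c_1\frac{\log w}{w}\le\|S_wf_0-f_0\|_\infty\le c_2\frac{\log w}{w}.$$

This disproves the second assertion of [5, Theorem 2.6] for $\alpha=2$, and shows that the logarithm in Corollary 2.4 is needed.

**Remark 2.7** The argument in [5] bounds the error by $\|T_wf'-f'\|_1$, where

$$(T_wg)(z):=w\sum_{k\in\mathbb Z}\left[\int_a^b\phi(wy-k)g(y)\,dy\right]\phi(wz-k).$$

This correctly yields convergence. However, the constant then obtained for the rate contains the factor $\iint_{\mathbb R^2}(1+|z-y|)^{-\alpha}\,dy\,dz$, which is infinite for every $\alpha$.

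No better estimate of $\|T_wf'-f'\|_1$ can repair this step. Indeed, fix $w$, and let $g_n(y):=\sin ny$ on $[a,b]$, extended by zero. By the Riemann–Lebesgue lemma and dominated convergence,

$$\|T_wg_n\|_1\le\sum_{k\in\mathbb Z}\left|\int_a^b\phi(wy-k)\sin ny\,dy\right|\to0,\qquad\text{whereas}\quad\|g_n\|_1\to\frac{2\ell}{\pi}.$$

Hence $T_w-I:C[a,b]\to L^1(\mathbb R)$ has norm at least $2\ell/\pi$ for every $w$. By the uniform boundedness principle, some $g\in C[a,b]$ satisfies $\sup_{w\ge1}w\|T_wg-g\|_1=\infty$. This $g$ is the derivative on $[a,b]$ of a function in $\widehat C^1[a,b]$.

## 3 Application to approximation by neural networks

For $f\in AC[a,b]$, $w>0$ and a positive integer $N$, the following NNs of type (II) were defined in [5]:

$$(G_{N,w}f)(x):=\sum_{|k|\le N}\left[\int_a^b\phi(wy-k)f'(y)\,dy\right]\sigma_\phi(wx-k)+f(a)\,\sigma_\phi(w(x-a+1)).$$

The truncation argument below is that of [5], and is included for completeness.

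**Theorem 3.1** *Let $\phi\in\Phi$, $f\in AC[a,b]$, $w>0$ and $N>w\max\{|a|,|b|\}$. Then*

$$\|G_{N,w}f-f\|_\infty\le\|S_wf-f\|_\infty+\frac{C}{\alpha-1}\left\{\frac{\|f'\|_1}{(N-wb+1)^{\alpha-1}}+\frac{\|f'\|_1}{(N+wa+1)^{\alpha-1}}+\frac{|f(a)|}{(1+w)^{\alpha-1}}\right\}.$$

*In particular, for every $\varepsilon>0$ there are $w$ and $N$ such that $\|G_{N,w}f-f\|_\infty<\varepsilon$.*

*Proof* Since $\sigma_\phi$ is nondecreasing with values in $[0,1]$,

$$\|G_{N,w}f-S_wf\|_\infty\le\|f'\|_1\sup_{y\in[a,b]}\sum_{|k|>N}\phi(wy-k)+|f(a)|\int_w^\infty\phi(t)\,dt.$$

By (2), the last integral is at most $C(1+w)^{1-\alpha}/(\alpha-1)$, and the supremum is at most

$$C\int_N^\infty\left[(1+u-wb)^{-\alpha}+(1+u+wa)^{-\alpha}\right]du.$$

This gives the estimate. For the last claim, choose $w$ large, using Theorem 2.3, and then $N$ large. □

**Remark 3.2** Together with Theorem 2.3, this recovers part (i) of [5, Theorem 3.2] for all $\phi\in\Phi$, and part (ii) when $m_1<\infty$. When $m_1=\infty$, part (ii) fails: taking $f=f_0$ there and letting $N\to\infty$ would contradict Theorem 2.5. Corollary 2.4 supplies the corrected term.

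## 4 Sigmoidal functions generated by scaling functions

Scaling functions may change sign. This affects only the constants in our proof.

**Theorem 4.1** *Let $\phi:\mathbb R\to\mathbb R$ be measurable, with $B:=\sup_{u\in\mathbb R}\sum_k|\phi(u-k)|<\infty$, and let (1) hold. Then $S_wf\to f$ uniformly on $[a,b]$ for every $f\in AC[a,b]$. If moreover $m:=\int_{\mathbb R}|t\,\phi(t)|\,dt<\infty$ and $\|f'\|_\infty<\infty$, then*

$$\|S_wf-f\|_\infty\le B(B+2m)\,\|f'\|_\infty\,w^{-1},\qquad w>0.$$

*Proof* Integration over $[0,1]$ gives $\|\phi\|_1\le B$ and $\int_{\mathbb R}\phi=1$. The bracket in (4) equals either $\int_{-\infty}^{wx-k}\phi$ or $-\int_{wx-k}^{\infty}\phi$, so its modulus is at most $B$. Hence (5) holds with $B^2\|g\|_1$ in place of $\|g\|_1$, and the same bound justifies Fubini's theorem in (6). The count of nonzero terms is unchanged. For $|g|\le M$, it gives

$$\|R_wg\|_\infty\le\frac Mw\iint_{\mathbb R^2}|\phi(s)\phi(t)|\,\big(1+\min\{|s-t|,w\ell\}\big)\,ds\,dt.$$

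If $m<\infty$, this is at most $MB(B+2m)/w$, which proves the estimate. In every case, it tends to zero by dominated convergence. Splitting $f'$ at height $M$, as in Theorem 2.3, proves the convergence. □

**Remark 4.2** Let $\phi$ be a real-valued orthonormal scaling function of an $r$-regular multiresolution approximation of $L^2(\mathbb R)$, constructed as in [8, Ch. 2] and normalized by $\int_{\mathbb R}\phi=1$. It is shown there that $\phi$ satisfies (1), and that $|\phi(t)|\le C_n(1+|t|)^{-n}$ for every positive integer $n$. Thus $B$ and $m$ are finite. With $w=2^j$, Theorem 4.1 gives uniform convergence for $f\in AC[a,b]$, and an error $\mathcal O(2^{-j})$ for every Lipschitz $f$. In particular, [5, Theorem 4.3 (i)] holds as stated.
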